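# Beyond 1−1/e: Joint Agent Selection and Active Perception with Noisy Sensors in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ of $N$ agents in a Dec-POMDP, together with their sensing policies, so that their observations carry the most information about a hidden trajectory. Shi, Suttle, Dorothy and Fu obtain the ratio $1-1/e$ when successive greedy gains are nearly equal. General matroid methods need no such condition but also stop at $1-1/e$. We show that sensor noise removes this barrier. If one agent's observations have likelihood ratios at most $\Lambda$, a local search over single-agent policy updates attains, up to any $\delta>0$, the ratio
$$1-(1-\gamma)^{1/\gamma},\qquad \gamma=\Lambda^{-12}.$$
This exceeds $1-1/e$ for every finite $\Lambda$ and tends to $1$ as $\Lambda\to1$. It is independent of $N$, $k$, the state space and the prior. The noise condition is exactly what is needed: for every fixed sensor with an output that rules out an input, beating $1-1/e$ is NP-hard.

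## 1 Introduction

A team that tracks a target or monitors a region can often devote only some of its members to sensing. Each of these decides where to look from its own history, and each makes mistakes, both by missing events and by raising false alarms. The standard guarantees for such teams use only diminishing returns, so they treat unreliable and perfect sensors alike.

This paper asks: *"For which sensors can a team and its decentralized policies be chosen with a guarantee better than $1-1/e$?"*

**Related work.** Krause and Guestrin [10] showed that information gain is submodular for conditionally independent observations. Greedy selection therefore attains $1-1/e$ [11], and they proved that a better constant is NP-hard for unrestricted sensors. Shi et al. [15] added policy synthesis to the problem. Their main theorem gives the greedy algorithm IMAS² the ratio $1-1/e$, provided its successive gains satisfy $\Delta_i/\Delta_{i+1}\le(k+1)/k$.

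Choosing $k$ agents with one policy each is a matroid constraint. For matroids, $1-1/e$ is attained by continuous greedy [3], by the local search of Filmus and Ward [6], and by a recent Poisson process [7]. Work on multi-agent policies with submodular rewards gives the ratio $1/2$ [4] or curvature-dependent bounds [18].

Known improvements on $1-1/e$ require further structure.

- Curvature $c$ gives $1-c/e$ [13, 16]. However, for $N$ identical noisy sensors of one bit, $c\to1$ as $N$ grows, at every fixed noise level.
- Barman, Fawzi and Fermé [2] settle concave coverage, which models repeated readings of independent unknowns but not arbitrary correlated ones.
- Torrico, Singh and Pokutta [17] obtain a ratio of the same algebraic form as ours for greedy selection, by assuming that the objective is sharp around its optimum.

Finally, mutual information is jointly concave in the signal-to-noise ratios of Gaussian channels [12]. Kireeva and Mourrat [9] showed that the analogous property fails for other channels, even weak ones.

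**Our contributions.** First, we prove that a quantitative remnant of concavity holds for all channels with bounded likelihood ratios (Lemma 2). It strengthens the usual submodular bound on the optimum (Proposition 1).

Second, we turn this into the ratio stated in the abstract, with no condition on marginal gains (Theorem 1). The search framework is that of Filmus and Ward, and the case $\Lambda=\infty$ is their guarantee carried over to policies. The new result is the improvement for every finite $\Lambda$. To our knowledge it is new even for plain sensor selection.

Third, we determine exactly which finite sensors admit a constant ratio above $1-1/e$. We also show that the improvement must decay polynomially in $\Lambda$ (Theorem 2).

**Assumptions and Scope.** We use the independent-dynamics model of [15] and treat both of its trajectory objectives. As in [15], single-agent policy optimization is an oracle. Theorem 2 uses no oracle. The exponent $12$ is not optimized, and the gain is numerically small for large $\Lambda$.

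## 2 Preliminary

**Notations.** Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\mu[g]$ for the mean of $g$ under $\mu$. For a set function, $f(i\mid A)=f(A+i)-f(A)$. For a finite set $R$, the random subset $R_t$ keeps each element independently with probability $t$.

The Dec-POMDP has horizon $T$, agents $\mathcal N=\{1,\dots,N\}$, and finite state, action and observation spaces. A state $(s_e,s_1,\dots,s_N)$ consists of an environment state and local states. Their trajectories are $X_e,X_1,\dots,X_N$.

Agent $j$ follows a policy from a class $\Pi_j$, possibly infinite, that maps its own history to action distributions. Its *record* $Y_j$ is its sequence of observations and actions. All results also hold if actions are omitted from the record. A *sensor* is a pair $(j,\pi_j)$, and a *team* is a set of $k$ sensors with distinct agents.

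## 3 Leveraging Sensor Noise for Multi-Agent Active Perception

### 3.1 Bounding the Redundancy Between Two Teams

**Problem 1.** Let $X=X_e$ or $X=(X_e,X_1,\dots,X_N)$. Find a team $R$ maximizing $f(R)=I(X;Y_R)$. Denote the optimal value by $\mathrm{OPT}$.

**Assumption 1** (the model of [15]). The initial states are independent. The transition kernel is $P_e(s_e'\mid s_e)\prod_jP_j(s_j'\mid s_j,a_j)$. Given the state, observations are drawn independently from $E_j(\cdot\mid s_e,s_j)$.

**Remark 1.** The guarantee in [15] for the joint trajectory is also stated for coupled dynamics, but it fails there. Take two agents, $k=2$, and actions $\mathsf a,\mathsf b$, with unselected agents playing $\mathsf a$. Agent $j$ observes a state bit that is fair if it played $\mathsf a$ and zero otherwise. Agent 1 also observes $n$ state bits that are fair if both played $\mathsf b$ and zero otherwise. Greedy chooses $\mathsf a$ twice, with equal gains of one bit, while the optimum is at least $n$ bits.

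Let $W_i(y\mid x)$ be the law of the record of sensor $i$ given $X_e=x$. Fix $\Lambda\in(1,\infty]$ such that
$$W_i(y\mid x)\le\Lambda\,W_i(y\mid x')$$
for all sensors $i$, records $y$ and possible trajectories $x,x'$. The value $\Lambda=\infty$ means that there is no restriction.

**Lemma 1.** Under Assumption 1, the records of a team are independent given $X_e$, and
$$f(R)=I(X_e;Y_R)+\sum_{i\in R}c_i, \tag{1}$$
where $c_i\ge0$ depends only on sensor $i$. If $E_j(o\mid s_e,s_j)\le\lambda E_j(o\mid s_e',s_j)$ for all arguments, then one may take $\Lambda=\lambda^{T+1}$.

*Proof.* See appendix.

We use (1) to define $f$ on every finite list of sensors, drawing all records independently given $X_e$ even when an agent occurs twice. Since $I(X_e;Y_i\mid Y_A)=H(Y_i\mid Y_A)-H(Y_i\mid X_e)$, we have
$$f(i\mid A)-f(i\mid A+j)=I(Y_i;Y_j\mid Y_A). \tag{2}$$
Thus $f$ is monotone and submodular, as in [10, 15].

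Take two teams $Q$ and $R$, regarded as disjoint lists, and define the polynomials
$$G(s,t)=\mathbb E f(Q_s\cup R_t),\qquad F(t)=G(0,t).$$
On $[0,1]^2$ the following derivatives are nonnegative:
$$p=G_t,\qquad a=-G_{ss},\qquad b=-G_{tt},\qquad m=-G_{st}.$$
By (2), $a$ and $b$ measure redundancy within the teams, and $m$ measures redundancy between them. For finite $\Lambda$, put
$$r=\frac{\Lambda-1}{\Lambda+1},\qquad C=(1-r^2)^{-4},\qquad\beta=r^2(1+r)^2\le4 .$$

**Lemma 2.** If $\Lambda<\infty$, then everywhere on $[0,1]^2$,
$$m\le C\Big(\beta p+\sqrt{a\,(b+\beta p)}\Big).$$

*Proof.* See appendix.

The difficulty is that each term of $a$, $b$ and $m$ conditions on a different set of records. The proof compares all of them with the squared entries of a single random Gram matrix. Squared covariances play a similar role for Gaussian channels [9, 12]. Adding or removing one observation at a time is the idea of the cavity method [8].

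### 3.2 A Strengthened Submodular Inequality

The analyses that give $1-1/e$ use the fact that the slack
$$D(t)=F(t)+G_s(0,t)-f(Q)$$
is nonnegative. Taylor's formula in $s$ gives its exact value:
$$D(t)=\int_0^1(1-s)\,a(s,t)\,ds+\int_0^tp(1,u)\,du\ \ge 0. \tag{3}$$
Lemma 2 prevents the two terms from being small together.

For $\gamma\in(0,1)$, let $v(t)=(1-\gamma t)^{-1/\gamma}$, and for $\gamma=0$ let $v(t)=e^t$. Define a probability density on $[0,1]$ and a ratio by
$$w(t)=\frac{v'(t)}{v(1)-1},\qquad\rho(\gamma)=1-\frac1{v(1)} .$$
Thus $\rho(\gamma)=1-(1-\gamma)^{1/\gamma}$ and $\rho(0)=1-1/e$. Call $\gamma$ *admissible* if, for all teams $Q$ and $R$,
$$\int_0^1w(t)D(t)\,dt\ \ge\ \gamma\int_0^1w(t)\,tF'(t)\,dt. \tag{4}$$

The next lemma is effective for small $\Lambda$, and the one after it for large $\Lambda$.

**Lemma 3.** Let $\Lambda<\infty$, $\sigma=2C\beta$ and $\nu=C^2\beta+(C^2-1)\frac{3-\gamma}{1-\gamma}$. Then $\gamma$ is admissible whenever
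$$\gamma(1+\nu)\le\frac{\sigma}{e^\sigma-1}. \tag{5}$$

*Proof.* See appendix.

**Lemma 4.** If $\Lambda<\infty$, then $\int_0^1tF'(t)\,dt\le912\,C^3\int_0^1D(t)\,dt$.

*Proof.* See appendix.

**Proposition 1.** For every $\Lambda\in(1,\infty]$, the value $\gamma=\Lambda^{-12}$ is admissible.

*Proof.* See appendix.

## 4 Approximation Beyond 1−1/e for Agent Selection and Policy Synthesis

### 4.1 Algorithm and Performance Guarantee

Score a sensor by its gain against a randomly thinned team:
$$\psi(i\mid R)=\int_0^1w(t)\,\mathbb E f(i\mid R_t)\,dt .$$
Let $R^{-j}$ be $R$ without the sensor of agent $j$, if there is one. Let $\Delta\le\mathrm{OPT}$ be the best value of a single sensor. We assume $\Delta>0$, since otherwise $f\equiv0$.

**Algorithm 1.** Input: budget $k$, parameter $\gamma$, threshold $\tau$.

1. Start with any team $R$. Throughout, $\mathcal K$ denotes its set of agents.
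2. For each $j\in\mathcal N$, find $\hat\pi_j\in\Pi_j$ maximizing $\psi((j,\hat\pi_j)\mid R^{-j})$. Call the maximum $g_j$.
3. For each $(i,\pi_i)\in R$, compute $l_i=\psi((i,\pi_i)\mid R^{-i})$.
4. If $g_j-l_i>\tau$ for some $i\in\mathcal K$ and $j\in\{i\}\cup(\mathcal N\setminus\mathcal K)$, replace $R$ by $R^{-i}+(j,\hat\pi_j)$ and go to step 2. Otherwise return $R$.

**Theorem 1.** Suppose Assumption 1 holds. Let $\gamma$ be admissible, $\delta>0$ and $\tau=\delta\Delta/k$. Algorithm 1 solves at most $N(1+k^2/\delta)$ single-agent problems and returns a team with
$$f(R)\ge(\rho(\gamma)-\delta)\,\mathrm{OPT}.$$
One may always take $\gamma=\Lambda^{-12}$, for which
$$\rho(\gamma)\ge\max\Big\{1-\frac1e+\frac1{7\Lambda^{12}},\ \ 1-12(\Lambda-1)\Big\}.$$

*Proof.* See appendix.

**Remark 2.** With $\tau=0$, the same proof gives $f(R)\ge\rho(\gamma)\,\mathrm{OPT}$ at termination. The algorithm then terminates whenever step 2 returns policies from a finite set, such as the deterministic ones.

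**Remark 3.** Let a secret $Z$ be a function of $X_e$, and run the algorithm with $X=X_e$. Put $\epsilon=I(X_e;Y_R\mid Z)/I(X_e;Y_R)$, the approximation parameter of [15] evaluated at the output. Then $I(Z;Y_R)=(1-\epsilon)f(R)$. By data processing, $R$ has ratio $(1-\epsilon)(\rho(\gamma)-\delta)$ for secret inference.

### 4.2 Policy Synthesis Against a Thinned Team

Draw $t$ from $w$ and erase each teammate's record independently with probability $1-t$. Call the result $\tilde Y$. The objective in step 2 is exactly $I(X;Y_j\mid\tilde Y)$. This is the inner problem of [15], with random erasures applied to the fixed teammates.

Exact computation is unnecessary. Suppose each $l_i$ is estimated within $\tau/4$. Suppose also that each reported $g_j$ is within $\tau/4$ of both the true maximum and the score of the returned policy. Then every accepted exchange has a true score difference above $\tau/2$, and at termination all relevant true differences $g_j-l_i$ are at most $3\tau/2$. The proof of Theorem 1 then applies with loss $3\delta/2$ and at most twice as many rounds.

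### 4.3 Which Sensors Allow an Improvement

Fix a finite channel $V$ with rational entries. A *$V$-instance* has a static environment that is uniform on an explicitly listed set. Each agent $j$ takes one action $\alpha$ and observes an independent output of $V$ on an input $\phi_j(x,\alpha)$, given by a table. The objective is $I(X_e;Y_R)$. Such instances satisfy Assumption 1, with the local state storing the action.

**Theorem 2.** Fix $V$ and $\varepsilon>0$.

**(a)** Suppose all rows of $V$ have the same support, and let $\Lambda<\infty$ bound its likelihood ratios. Then $V$-instances admit a randomized polynomial-time $(\rho(\Lambda^{-12})-\varepsilon)$-approximation.

**(b)** Otherwise, approximating $\mathrm{OPT}$ on $V$-instances within $1-1/e+\varepsilon$ is NP-hard.

**(c)** Let $B$ be uniform on two inputs with distinct rows, and let $Y,Y'$ be conditionally independent outputs on input $B$. Put $\zeta=I(Y;Y')/I(B;Y)$. Approximating $\mathrm{OPT}$ on $V$-instances within $1-\zeta/e+\varepsilon$ is NP-hard.

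*Proof.* See appendix.

The value of a team can be estimated by sampling. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, **a constant ratio above $1-1/e$ is attainable if and only if no output of $V$ rules out an input.** Both reductions follow the pattern of Feige [5], and part (c) adapts the reduction of [2]. Part (b) needs an algebraic gadget that makes missed detections harmless to the optimal team.

## 5 Examples

The following values satisfy (5) and are much larger than $\Lambda^{-12}$. They are worst-case guarantees, not measurements.

| $\Lambda$ | $\gamma$ | Left side of (5) | Right side of (5) | $\rho(\gamma)$ |
|---|---|---|---|---|
| 1.1 | 4/5 | < 0.964 | > 0.997 | > 0.866 |
| 1.5 | 1/3 | < 0.876 | > 0.933 | > 0.703 |
| 2 | 1/10 | < 0.656 | > 0.716 | > 0.651 |

*Symmetric errors.* Let $V$ flip a bit with probability $1/(1+\Lambda)$. Then $\zeta=c(r^2)/c(r)$, where $c(r)=\log2-H(\mathrm{Bernoulli}(\frac{1-r}2))$. Thus $\zeta\sim r^2$ as $\Lambda\to1$, and $1-\zeta=O(\log\Lambda/\Lambda)$ as $\Lambda\to\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio is therefore
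$$1-\tfrac1e+\Lambda^{-\Theta(1)}\quad(\Lambda\to\infty),\qquad 1-(\Lambda-1)^{\Theta(1)}\quad(\Lambda\to1).$$

*Long horizons.* Let $V$ consist of $T$ readings of a bit, with a fixed error probability in $(0,1/2)$. Majority voting gives $1-\zeta\le e^{-\Omega(T)}$, while $\Lambda=e^{O(T)}$. The best ratio is then $1-1/e+e^{-\Theta(T)}$, so the exponential dependence on $T$ coming from Lemma 1 is unavoidable.

*No false alarms.* The sensor in the experiments of [15] can miss its target but never reports a false position. It falls under part (b). Giving every false report a positive probability moves it to part (a).

## 6 Conclusion

Joint agent selection and policy synthesis admits a ratio strictly above $1-1/e$, uniformly in the size of the team and the environment, whenever likelihood ratios are bounded. For a fixed finite sensor, this condition is also necessary. The exact optimal ratio as a function of $\Lambda$ remains open. It is also open whether a rapidly mixing environment allows an improvement independent of the horizon.

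## Appendix A: Proofs

### Proof of Lemma 1

Given $X_e=x$, the joint law of all local states, observations and actions is the product over agents $j$ of
$$\Pr(s_{j,0})\prod_{t=0}^{T}E_j(o_{j,t}\mid x_t,s_{j,t})\prod_{t=0}^{T-1}\pi_j(a_{j,t}\mid o_{j,0:t},a_{j,0:t-1})\,P_j(s_{j,t+1}\mid s_{j,t},a_{j,t}).$$
So the pairs $(X_j,Y_j)$ are independent given $X_e$. For $X=X_e$, take $c_j=0$. For the joint trajectory, the chain rule gives (1) with $c_j=I(X_j;Y_j\mid X_e)$.

Only the $T+1$ emission factors depend on $x$. Summing over the variables outside the record gives the bound $\lambda^{T+1}$. ∎

### Proof of Lemma 2

Put $\kappa=(1-r^2)^{-1}$ and $\eta=\kappa-1=(\Lambda-1)^2/(4\Lambda)$. Then
$$C=\kappa^4,\qquad\Lambda=\kappa(1+r)^2,\qquad\eta\Lambda=\kappa^2\beta.$$
Let $\mathcal I=Q_s\cup R_t$, and define
$$p_i=\mathbb E f(i\mid\mathcal I-i),\qquad h_{ij}=\mathbb E\,I(Y_i;Y_j\mid Y_{\mathcal I-i-j})\quad(i\ne j).$$
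Differentiating $G$ and using (2) gives
$$p=\sum_{i\in R}p_i,\qquad a=\sum_{i\ne j\in Q}h_{ij},\qquad b=\sum_{i\ne j\in R}h_{ij},\qquad m=\sum_{i\in Q,\,j\in R}h_{ij},$$
where the sums for $a$ and $b$ run over ordered pairs.

**Step 1: a Gram matrix.** Sample $\mathcal I$ and, independently of it, the records $y_i$ of all sensors in $Q\cup R$. The likelihoods $\ell_i(x)=W_i(y_i\mid x)$ are positive because $\Lambda<\infty$.

Let $\mu$ be the posterior of $X_e$ given the records in $\mathcal I$. Let $\mu^i$ be the posterior after reversing whether $i$ belongs to $\mathcal I$, and put $g_i=d\mu^i/d\mu$. Thus $g_i\propto\ell_i$ if $i\notin\mathcal I$, and $g_i\propto1/\ell_i$ if $i\in\mathcal I$. Define
$$\xi_i=g_i-1\in L^2(\mu),\qquad\Gamma_{ij}=\langle\xi_i,\xi_j\rangle=\mu[g_ig_j]-1.$$

If $c=\min g_i$, then $c\le g_i\le\Lambda c\le\Lambda$. Since $\mu[g_i]=1$ and $\mu[(g_i-c)(\Lambda c-g_i)]\ge0$,
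$$\Gamma_{ii}\le(1-c)(\Lambda c-1)\le\eta. \tag{6}$$
By Cauchy–Schwarz, $|\Gamma_{ij}|\le\eta$ as well.

**Step 2: diagonal entries.** For $0<z\le\Lambda$, both $z\log z-z+1$ and $z-1-\log z$ are at least $(z-1)^2/(2\Lambda)$. Hence both $\mathrm{KL}(\mu^i\Vert\mu)$ and $\mathrm{KL}(\mu\Vert\mu^i)$ are at least $\Gamma_{ii}/(2\Lambda)$.

One of these is the divergence of the posterior with record $i$ from the posterior without it. That divergence has expectation $\mathbb E\,I(X_e;Y_i\mid Y_{\mathcal I-i})\le p_i$. Therefore
$$\mathbb E\Gamma_{ii}\le2\Lambda p_i. \tag{7}$$

**Step 3: off-diagonal entries.** Fix $i\ne j$. Let $\bar\mu$ be the posterior given the records in $\mathcal I-i-j$, and put
$$z=\frac{\bar\mu[\ell_i]\,\bar\mu[\ell_j]}{\bar\mu[\ell_i\ell_j]}.$$
Bayes' rule gives three cases.

- If neither index is in $\mathcal I$, then $\mu=\bar\mu$, $g_i=\ell_i/\bar\mu[\ell_i]$ and $g_j=\ell_j/\bar\mu[\ell_j]$. So $\mu[g_ig_j]=1/z$.
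- If both are in $\mathcal I$, then $\mu=\bar\mu\ell_i\ell_j/\bar\mu[\ell_i\ell_j]$ and $g_i=\bar\mu[\ell_i\ell_j]/(\bar\mu[\ell_j]\ell_i)$, and symmetrically for $g_j$. Again $\mu[g_ig_j]=1/z$.
- If only one is in $\mathcal I$, say $i$, then $\mu=\bar\mu\ell_i/\bar\mu[\ell_i]$, $g_i=\bar\mu[\ell_i]/\ell_i$ and $g_j=\ell_j\bar\mu[\ell_i]/\bar\mu[\ell_i\ell_j]$. So $\mu[g_ig_j]=z$.

The number $z$ does not depend on which case occurs, and Step 1 applies in each. Hence $z,1/z\le\kappa$.

Given the other records, $z$ is the ratio of the product of the marginal laws of $Y_i,Y_j$ to their joint law. These two laws have the same support, so $\mathbb Ez=1$ and
$$h_{ij}=\mathbb E[z-1-\log z].$$
Now $2(z-1-\log z)=2\int_1^z\frac{u-1}u\,du$ lies between $(z-1)^2$ and $(z-1)^2/z$. Also, $\Gamma_{ij}^2$ equals $(z-1)^2$ or $(z-1)^2/z^2$. The two quantities are thus within a factor $\kappa^2$ of each other, and
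$$2\kappa^{-2}h_{ij}\le\mathbb E\Gamma_{ij}^2\le2\kappa^2h_{ij}. \tag{8}$$

**Step 4: comparing the blocks.** For $A\in\{Q,R\}$, let
$$M_A=\sum_{i\in A}\xi_i\otimes\xi_i,\qquad N_A=\sum_{i\ne j\in A}\Gamma_{ij}^2.$$
Let $\Theta=\operatorname{tr}M_R=\sum_{i\in R}\Gamma_{ii}$.

The nonzero eigenvalues of $M_Q$ are those of the block $\Gamma_{QQ}$. By (6), $\Gamma_{QQ}-\eta\,\mathrm{Id}$ is at most the off-diagonal part of $\Gamma_{QQ}$ in the semidefinite order. Monotonicity of eigenvalues gives $\Vert(M_Q-\eta\,\mathrm{Id})_+\Vert_F^2\le N_Q$, where $(\cdot)_+$ is the positive part and $\Vert\cdot\Vert_F$ is the Frobenius norm. By (6) again, $\Vert M_R\Vert_F^2\le N_R+\eta\Theta$. Since $M_R\succeq0$,
$$\begin{aligned}\sum_{i\in Q,j\in R}\Gamma_{ij}^2=\operatorname{tr}(M_QM_R)&\le\eta\Theta+\operatorname{tr}\big((M_Q-\eta\,\mathrm{Id})_+M_R\big)\\&\le\eta\Theta+\sqrt{N_Q(N_R+\eta\Theta)}.\end{aligned}$$
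Take expectations and apply Cauchy–Schwarz. By (7), $\mathbb E[\eta\Theta]\le2\kappa^2\beta p$. Together with (8), this gives
$$2\kappa^{-2}m\le2\kappa^2\beta p+2\kappa^2\sqrt{a(b+\beta p)}.\qquad∎$$

### Proof of Lemma 3

We construct a path from $R$ to $Q$ along which an average of $G$ is concave. Let
$$u(s)=\Big(\frac{e^\sigma-e^{\sigma s}}{e^\sigma-1}\Big)^{1/(1+\nu)},\qquad\theta=-u'.$$
Then $u$ decreases from $1$ to $0$. The function $u^{1+\nu}$ solves $z''=\sigma z'$, so on $[0,1)$,
$$\theta'=\sigma\theta+\frac{\nu\theta^2}u,\qquad\theta(0)=\frac{\sigma}{(1+\nu)(e^\sigma-1)}\ge\gamma. \tag{9}$$

Put $g(s)=\int_0^1w(t)\,G(s,tu(s))\,dt$. With $a,b,m,p$ evaluated at $(s,tu(s))$,
$$g''=\int_0^1w\,\big[-a+2t\theta m-t^2\theta^2b-t\theta'p\big]\,dt .$$
Lemma 2 and the AM–GM inequality give
$$2t\theta m\le\sigma t\theta p+a+C^2t^2\theta^2(b+\beta p).$$
Using $t^2\le t$, we obtain
$$g''\le(C^2-1)\theta^2\int_0^1wt^2b\,dt+(\sigma\theta+C^2\beta\theta^2-\theta')\int_0^1wtp\,dt .$$

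We have $w'/w=(1+\gamma)/(1-\gamma t)$, so $(t^2w)'\le\frac{3-\gamma}{1-\gamma}\,tw$. Also $b=-u^{-1}\frac d{dt}p(s,tu)$. Integrating by parts and discarding a nonpositive boundary term,
$$\int_0^1wt^2b\,dt\le\frac{3-\gamma}{(1-\gamma)u}\int_0^1wtp\,dt.$$
Since $u\le1$, it follows from (9) that
$$g''\le\Big(\sigma\theta+\frac{\nu\theta^2}u-\theta'\Big)\int_0^1wtp\,dt=0.$$

Thus $g$ is concave on $[0,1)$ and continuous on $[0,1]$. Therefore
$$f(Q)=g(1)\le g(0)+g'(0)=\int_0^1w\,\big[F(t)+G_s(0,t)-\theta(0)\,tF'(t)\big]\,dt.$$
As $\theta(0)\ge\gamma$ and $F'\ge0$, this implies (4). ∎

### Proof of Lemma 4

Let $\chi(t)=t(1-t)$, and define
$$P(s)=\int_0^1\chi(t)\,p(s,t)\,dt,\qquad A(s)=\int_0^1a(s,t)\,dt,\qquad\bar D=\int_0^1D(t)\,dt.$$
Integrating (3) gives
$$\bar D\ge\int_0^1(1-s)A(s)\,ds+P(1). \tag{10}$$

We have $-P'=\int\chi m\,dt\ge0$. Integration by parts in $t$ gives $P''=\int\chi'a\,dt$, so $|P''|\le A$. It also gives $\int\chi^2b\,dt=\int2\chi\chi'p\,dt\le2P$. Moreover, $\int\chi^2\beta p\,dt\le P$ because $\beta\chi\le1$. By Lemma 2 and Cauchy–Schwarz,
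$$-P'\le C\big(4P+\sqrt{3AP}\big). \tag{11}$$

Put $\omega=1/(16C)$. The integral of $1-s$ over the interval where $\omega/2\le1-s\le\omega$ is $3\omega^2/8$. By (10), some $s$ in this interval has $3A(s)\le8\bar D/\omega^2$. Fix this $s$ and let $d=-P'(s)$.

Taylor's formula about $s$, combined with (10), gives
$$P(s)=P(1)+(1-s)d-\int_s^1(1-x)P''(x)\,dx\le\bar D+(1-s)d. \tag{12}$$
Since $\int_0^sxA(x)\,dx\le\frac s{1-s}\bar D$, it also gives
$$P(0)=P(s)+sd+\int_0^sxP''(x)\,dx\le d+\frac{\bar D}{1-s}\le d+32C\bar D. \tag{13}$$
By (11), AM–GM and (12),
$$\begin{aligned}d&\le4CP(s)+16C^2\sqrt{8\bar DP(s)}\\&\le8CP(s)+128C^3\bar D\\&\le d/2+136C^3\bar D.\end{aligned}$$
Hence $d\le272C^3\bar D$, and (13) yields $P(0)\le304C^3\bar D$.

Finally, $3\chi(t)-t=t(2-3t)$ has integral zero and changes sign once, from positive to negative. Since $F'$ is nonincreasing, $\int tF'\le3\int\chi F'=3P(0)$. ∎

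### Proof of Proposition 1

For $\Lambda=\infty$ we have $\gamma=0$, and (4) follows from (3).

**Case $\Lambda\le3$.** Here $r\le1/2$, so $C^2\le(4/3)^8<10$, $\beta\le9r^2/4$ and $\sigma\le8r$. Convexity of $(1-x)^{-8}$ on $[0,1/4]$ gives $C^2-1\le36r^2$. Since $\Lambda\ge e^{2r}$, we have $\gamma\le e^{-24r}$ and
$$\frac{3-\gamma}{1-\gamma}=3+\frac2{\Lambda^{12}-1}\le3+\frac1{12r}.$$
Thus $\nu\le3r+130.5r^2\le16r+128r^2$, and so $1+\nu\le e^{16r}$. It follows that
$$\gamma(1+\nu)\le e^{-8r}\le e^{-\sigma}\le\frac\sigma{e^\sigma-1},$$
and Lemma 3 applies.

**Case $3<\Lambda<\infty$.** Here $1/\gamma=C^3(1+r)^{24}\ge16000\,C^3$. The density $w$ is increasing, and $w(1)/w(0)=(1-\gamma)^{-1-1/\gamma}\le8$ because $\gamma\le1/2$. By Lemma 4,
$$\gamma\int wtF'\le8\cdot912\,C^3\gamma\,w(0)\int D\le w(0)\int D\le\int wD.\qquad∎$$

### Proof of Theorem 1

**Number of rounds.** Following [6], use the potential
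$$\Phi(R)=\int_0^1\frac{w(t)}t\,\mathbb Ef(R_t)\,dt.$$
Its increments are $\Phi(R+i)-\Phi(R)=\psi(i\mid R)\in[0,\Delta]$, so $0\le\Phi\le k\Delta$ on teams. In step 4 we have $R^{-i}\subseteq R^{-j}$. By submodularity, the exchange raises $\Phi$ by at least $g_j-l_i>\tau$. There are thus at most $k\Delta/\tau=k^2/\delta$ exchanges, and each round solves $N$ single-agent problems.

**Ratio.** Let $R$ be the output and $Q$ an optimal team. Match the agents of $Q$ bijectively to those of $R$, matching each common agent to itself. Every matched pair was tested in step 4, so
$$\sum_{j\text{ in }Q}g_j\le\sum_{i\in\mathcal K}l_i+k\tau=\int_0^1wF'\,dt+k\tau.$$
For $(j,\pi_j^\star)\in Q$, step 2 and submodularity give $g_j\ge\psi((j,\pi_j^\star)\mid R)$. The left side is therefore at least $\int wG_s(0,t)\,dt$. Combining this with (4),
$$\mathrm{OPT}\le\int_0^1w\,\big[F+G_s(0,t)-\gamma tF'\big]\,dt\le\int_0^1w\,\big[F+(1-\gamma t)F'\big]\,dt+k\tau.$$
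Since $(1-\gamma t)v'=v$ and $F(0)=0$, the last integral equals
$$\frac{1}{v(1)-1}\int_0^1(vF)'\,dt=\frac{f(R)}{\rho(\gamma)}.$$
As $k\tau\le\delta\,\mathrm{OPT}$, the guarantee follows.

**Explicit bounds.** The value $\gamma=\Lambda^{-12}$ is admissible by Proposition 1. We have $(1-\gamma)^{1/\gamma}\le e^{-1-\gamma/2}\le e^{-1}-\gamma/7$. We also have $\rho(\gamma)\ge\gamma\ge1-12(\Lambda-1)$. ∎

### Proof of Theorem 2

Mutual information is convex in the channel. Deterministic actions therefore suffice both in Problem 1 and in step 2 of Algorithm 1.

**Part (a).** Let $n$ be the number of environment states. If no sensor uses two distinct rows of $V$, then $f\equiv0$. Otherwise Pinsker's inequality gives $\Delta\ge c/n$ for a constant $c>0$ depending only on $V$. Take $\tau=\varepsilon c/(2nk)$.

Each score $\psi$ is the mean of a random variable in $[0,\log n]$ that can be sampled in polynomial time. To sample it, simulate the thinned records, compute the posterior, and evaluate the information of one sensor under that posterior. By Hoeffding's inequality, polynomially many samples estimate all scores within $\tau/4$ with high probability. Step 2 is done by listing the actions. By Section 4.2, the number of rounds is polynomial and the loss is at most $3k\tau/2\le\varepsilon\,\mathrm{OPT}$.

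**Common setup for (b) and (c).** We use the following form of Label Cover [1, 14]; see [5] for the regular version.

> For every integer $h\ge2$ there are constant alphabets $\Sigma$ and $[L]$ for which the following is NP-hard. Given a biregular bipartite graph on $U\cup U'$ with maps $\varpi_{uv}:\Sigma\to[L]$ on its edges, distinguish between two cases. YES: some labeling $\alpha$ satisfies $\varpi_{uv}(\alpha(u))=\alpha(v)$ on every edge. NO: every labeling satisfies at most a $1/h$ fraction of the edges.

Take $h$ to be a large constant. A *star* consists of a uniform $v\in U'$ and independent uniform neighbors $u_1,\dots,u_h$ of $v$.

The agents are the triples $(u,i,c)\in U\times[h]\times\mathcal C$, where $\mathcal C$ is a set of constant size specified below. All agents are selected, and an action is a label $\alpha(u,i,c)\in\Sigma$. Given a star, define:

- $\ell(i,c)=\varpi_{u_iv}(\alpha(u_i,i,c))$;
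- $x_{i\ell}$, the fraction of $c\in\mathcal C$ with $\ell(i,c)=\ell$;
- $y_\ell=\frac1h\sum_ix_{i\ell}$, so that $\sum_\ell y_\ell=1$.

In the YES case, the actions can be chosen so that on every star all $\ell(i,c)$ agree.

In the NO case, $\Pr[\ell(i,c)=\ell(i',c')]\le1/h$ whenever $i\ne i'$. To see this, label $U$ by $\alpha(\cdot,i,c)$, and label each $v$ by projecting $\alpha(\cdot,i',c')$ from a random neighbor. The probability in question is the expected fraction of satisfied edges. Hence $\mathbb E\sum_\ell y_\ell^2\le2/h$. Since $0\le e^{-y}-(1-y)\le y^2/2$, every choice of actions in the NO case satisfies
$$\mathbb E\prod_\ell(1-y_\ell)\ge\frac1e-\frac1h. \tag{14}$$

Each construction below uses two independent uniform variables. The variable $J$ includes the star and has a range $\mathcal J$ of polynomial size. The variable $B$ has a range of constant size. It suffices to prove a gap for $\max_\alpha I(B;Y\mid J)/H_0$, where $H_0>0$ is a constant and $Y$ lists all outputs.

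Indeed, take $M=\lceil h\log|\mathcal J|/H_0\rceil$ copies of the agents, sharing $J$ but with independent copies of $B$. The environment $(J,B^{(1)},\dots,B^{(M)})$ has polynomially many states. The chain rule gives
$$I(X_e;Y^{(1)},\dots,Y^{(M)})=I(J;Y^{(1)},\dots,Y^{(M)})+\sum_{j=1}^MI(B^{(j)};Y^{(j)}\mid J),$$
and the first term lies in $[0,MH_0/h]$.

**Part (c).** Name the two inputs $0$ and $1$. Let $\mathcal C=\{c\}$, let $B$ be a fair bit, and let $J$ consist of the star and a uniform $\omega\in[h]^L$. Agent $(u,i,c)$ receives input $B$ if $u=u_i$ and $\omega_{\ell(i,c)}=i$. Otherwise it receives input $0$.

Let $\varphi(n)$ be the information about $B$ in $n$ independent outputs, and put $H_0=\varphi(1)$. Then $I(B;Y\mid J)=\mathbb E\varphi(n)$, where $n$ counts the agents assigned input $B$. In the YES case $n=1$, so the value is $H_0$.

In general, given the star, $n$ is a sum of independent $\mathrm{Bernoulli}(y_\ell)$ variables. Thus $\mathbb En=1$ and $\mathbb E(n-1)_+=\Pr[n=0]$. The function $\varphi$ is concave with $\varphi(2)=(2-\zeta)H_0$, so $\varphi(n)\le H_0(n-\zeta(n-1)_+)$. By (14), the value in the NO case is at most
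$$H_0\Big(1-\frac\zeta e+\frac1h\Big).$$
Taking $h$ large proves (c).

**Part (b).** Choose inputs $0$ and $1$ such that the set $\mathcal Z=\{y:V(y\mid0)=0\}$ has probability $p_0=V(\mathcal Z\mid1)>0$. Let $d=\lceil p_0h\rceil$, and let $q>h$ be a large constant prime.

Let $B$ be a uniform polynomial over $\mathbb F_q$ in $z_1,\dots,z_L$, of degree less than $d$ in each variable. Put $H_0=H(B)=d^L\log q$. Let $\mathcal C$ be the corresponding space of polynomials in $L-1$ variables, and let $B_{i\ell}\in\mathcal C$ be the restriction of $B$ to $z_\ell=i$.

The variable $J$ consists of the star and independent uniform shifts $S_{i\ell}\in\mathcal C$. Agent $(u,i,c)$ receives input $1$ if $u=u_i$ and $c=B_{i\ell}+S_{i\ell}$ for $\ell=\ell(i,c)$. Otherwise it receives input $0$. Each pair $(i,\ell)$ activates at most one agent in this way, and distinct pairs activate distinct agents.

Let $Y^*$ be the set of agents whose output lies in $\mathcal Z$. All of them have input $1$. Let $\mathcal D$ be the set of pairs that activated them, and put $n_\ell=|\{i:(i,\ell)\in\mathcal D\}|$. Given the star, the random shifts make the events $(i,\ell)\in\mathcal D$ independent, with probabilities $p_0x_{i\ell}$.

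Given $J$, knowing $Y^*$ is equivalent to knowing $\mathcal D$ and the restrictions $(B_{i\ell})_{(i,\ell)\in\mathcal D}$. These restrictions all vanish exactly when $\prod_{(i,\ell)\in\mathcal D}(z_\ell-i)$ divides $B$. The restriction map therefore has rank $d^L\varrho$, where
$$\varrho=1-\prod_\ell(1-n_\ell/d)_+ .$$
Counting the elements of its fibers and of its image gives, respectively,
$$I(B;Y\mid J)\ge H_0\,\mathbb E\varrho,\qquad H(Y^*\mid J)\le H_0\,\mathbb E\varrho+hL\log2. \tag{15}$$

It remains to bound the information in $Y$ beyond $Y^*$. Given $(B,J,Y^*)$, the outputs are independent. Compare their law with the product law that uses $V(\cdot\mid1)$ conditioned on $\mathcal Z$ for agents in $Y^*$, and $V(\cdot\mid0)$ for all other agents. This reference law depends only on $Y^*$.

The two laws differ only at agents outside $Y^*$ with input $1$, and there are at most $hL$ of these. Each contributes $c_V$, the divergence of $V(\cdot\mid1)$ conditioned on $\mathcal Z^c$ from $V(\cdot\mid0)$. This is finite by the definition of $\mathcal Z$; set $c_V=0$ if $p_0=1$. Hence $I(B;Y\mid Y^*,J)\le hLc_V$. By (15), for a sufficiently large constant $q$,
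$$\mathbb E\varrho\le\frac{I(B;Y\mid J)}{H_0}\le\mathbb E\varrho+\frac1h.$$

In the YES case, one $n_\ell$ is $\mathrm{Binomial}(h,p_0)$ and the others vanish. By the law of large numbers, $\mathbb E\varrho=\mathbb E\min\{1,n_\ell/d\}\to1$ as $h\to\infty$.

In the NO case, given the star, the $n_\ell$ are independent with means $p_0hy_\ell\le dy_\ell$. By (14),
$$\mathbb E\varrho\le1-\mathbb E\prod_\ell(1-y_\ell)\le1-\frac1e+\frac1h.$$
Taking $h$ large proves (b). ∎
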